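# THE EXPONENTIAL COMPLEXITY OF TESTING SIZE-MONOTONE AND GROSS SUBSTITUTABILITY ON FINITE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract** Substitutability with size monotonicity is a standard assumption in stable matching, and gross substitutability is a standard assumption in equilibrium theory. We ask whether finitely many observed choices are compatible with these assumptions, the number of commodities being part of the input. For choices from finite sets, the test for substitutability together with size monotonicity is NEXP-complete. For divisible commodities, the test for minimization of a strictly convex M♮-convex function is EXP-hard. For prices and purchases of divisible commodities, the test for weak gross substitutability is EXP-complete, and it remains EXP-hard when utility maximization is also required. Hence none of these tests can be carried out in polynomial time. This conclusion needs no unproved hypothesis.

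**Keywords:** Discrete optimization, revealed preference, computational complexity

## 1. Introduction

Substitutability has been the basic hypothesis of many-to-one matching since the work of Kelso and Crawford [14]. Alkan and Gale [2], Fleiner [10] and Hatfield and Milgrom [13] combined it with size monotonicity, also called the law of aggregate demand, to obtain the main structural properties of stable matchings. The cardinal counterpart of these conditions is M♮-convexity [16]. Fujishige and Yang [11] identified M♮-concave set functions with gross substitutes valuations. Farooq and Tamura [7] showed that a set function is M♮-convex exactly when all its linear perturbations yield substitutable choices, and Farooq and Shioura [6] extended this to integer vectors. Murota and Yokoi [18] showed that the induced choices are also size monotone. Yokote, Hafalir, Kojima and Yenmez [21] characterized substitutable, size-monotone choices by ordinal forms of concavity.

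These characterizations refer to the choices from all menus, whereas an observer sees only some of them. The revealed preference problem asks whether the observations extend to a complete behavior of the assumed kind. For utility maximization, Afriat [1] reduced it to a small system of linear inequalities. Chambers, Echenique and Shmaya [4] solved it for gross substitutes with two commodities. We know of no corresponding test for arbitrarily many commodities. Hatfield, Immorlica and Kominers [12] studied the testing of substitutability for a fully specified preference relation. Closest in spirit to our results are the NP-completeness of testing separability, due to Echenique [5], and the study of partial function extension by Bhaskar and Kumar [3].

We consider the following properties. Let $V$ be a finite set of commodities. For $x\in\mathbf R^V$ and $K\subseteq V$, write $x(K)=\sum_{v\in K}x(v)$, and let $\|x\|$ be the $\ell_1$-norm. A *choice function* assigns to each menu $z$ a bundle $C(z)$ with $0\le C(z)\le z$. Menus and bundles lie in $\{0,1\}^V$ in the *indivisible* case, where we identify them with sets, and in $\mathbf R_+^V$ in the *divisible* case. The symbol $\wedge$ denotes the componentwise minimum.

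**(SC)** If $z_1\ge z_2$, then $z_2\wedge C(z_1)\le C(z_2)$.

**(RM)** If $z_1\ge z_2$, then $z_1-C(z_1)\ge z_2-C(z_2)$.

**(SM)** If $z_1\ge z_2$, then $\|C(z_1)\|\ge\|C(z_2)\|$.

Property (SC) is substitutability, the single-valued form of the two conditions of [7]. Property (RM) says that a larger menu leads to more rejections. It follows from (SC), and the two coincide in the indivisible case. Property (SM) is size monotonicity.

A *demand function* assigns to each positive price vector $p$ a bundle $d(p)\ge0$ with $\langle p,d(p)\rangle=1$, income being normalized to one. Weak gross substitutability is the following property.

**(GS)** For $v\ne w$, the demand $d_v(p)$ is nondecreasing in $p(w)$.

The *test* for a class of choice functions or demand functions is the following decision problem. Given the set of commodities and finitely many pairs of an argument and a value, all rational, decide whether some member of the class agrees with all the pairs.

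We prove three results.

* In the indivisible case, the test for (SC) and (SM) together is NEXP-complete (Theorem 3.1).
* In the divisible case, the test for (RM) and (SM) together is EXP-complete. It is EXP-hard for every subclass containing the choice functions induced by continuous, strictly convex M♮-convex functions (Theorem 4.1).
* The test for (GS) is EXP-complete. It is EXP-hard for every subclass containing those members that maximize a concave, homothetic utility function (Theorem 4.2).

Since P ≠ EXP, none of these classes admits an Afriat-type test by a system of linear inequalities constructible in polynomial time. Our reductions use an unbounded number of commodities, and they do not settle the test for M♮-convex *set* functions.

The main step is Lemma 3.2, by which a few observations enforce an inequality at exponentially many unobserved menus while leaving the choices there otherwise free. Lemma 4.1 then realizes such choices by an optimizing agent.

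## 2. M♮-Convexity and Exponential Time

This section collects the known results that we use. Let $\chi_v$ be the unit vector of $v\in V$. For an extra index $0\notin V$, put $\chi_0=0$ and $x(0)=-x(V)$. A convex function $f$ of real variables is *M♮-convex* if it has the following property.

**(M♮-EXC)** For $x,y\in\operatorname{dom}f$ and $u\in V\cup\{0\}$ with $x(u)>y(u)$, there is $v\in V\cup\{0\}$ with $x(v)<y(v)$ such that, for all sufficiently small $\alpha>0$,
$$f(x)+f(y)\ge f(x-\alpha(\chi_u-\chi_v))+f(y+\alpha(\chi_u-\chi_v)).$$

This property is preserved by the substitution $x\mapsto-x$ and by restriction to $\mathbf R_+^V$. A convex function $G$ on $\mathbf R^V$ is *L♮-convex* if $G(q-q_0\mathbf 1)$ is submodular in $(q_0,q)$. For smooth $G$, the conditions
$$\partial_v\partial_wG\le0\quad(v\ne w),\qquad \sum_{w\in V}\partial_v\partial_wG\ge0\quad(v\in V)\tag{2.1}$$
say that all mixed second derivatives of $G(q-q_0\mathbf 1)$ are nonpositive. They also make the Hessian of $G$ diagonally dominant. Thus they imply L♮-convexity.

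**Theorem 2.1 ([17])** *The convex conjugate of a closed proper L♮-convex function is M♮-convex.*

Let $\mathcal M$ be the class of choice functions
$$C(z)=\arg\min\{f(y)\mid 0\le y\le z\},$$
where $f:\mathbf R_+^V\to\mathbf R$ is continuous, strictly convex and M♮-convex. The next lemma is the real-variable form of results in [7, 18], with the same exchange argument.

**Lemma 2.1** *Every member of $\mathcal M$ satisfies (SC), (RM) and (SM).*

*Proof.* Let $z_1\ge z_2$ and $x_i=C(z_i)$. If (SC) fails, take $u\in V$ with $x_2(u)<\min\{x_1(u),z_2(u)\}$. If (SM) fails, take $u=0$. In both cases $x_1(u)>x_2(u)$. Let $v$ be given by (M♮-EXC). If $v\neq0$, then $x_1(v)<x_2(v)\le z_1(v)$. Hence, for small $\alpha$, the exchanged points are feasible for $z_1$ and $z_2$, respectively. This contradicts the uniqueness of the minimizers.

Finally, (SC) gives $x_2(v)=z_2(v)$ or $x_2(v)\ge x_1(v)$ for each $v\in V$. Either alternative yields (RM) in coordinate $v$. ■

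The classes EXP and NEXP consist of the languages decidable in deterministic and nondeterministic time $2^{\mathrm{poly}(n)}$, respectively. The time hierarchy theorems give P ≠ EXP and NP ≠ NEXP. Hardness always refers to polynomial-time many-one reductions.

**Theorem 2.2 ([19])** *Satisfiability is NEXP-complete for 3-CNF formulas specified by a Boolean circuit that computes the $i$-th clause from the binary representation of $i$.*

**Theorem 2.3 (Feige and Kilian [9])** *For every language in EXP there is a probabilistic polynomial-time referee, who exchanges private messages with two unbounded randomized players, with the following property. If the input is in the language, the first player has a strategy ensuring acceptance with probability at least $2/3$. Otherwise the second player has a strategy keeping this probability at most $1/3$.*

## 3. Testing Choices from Finite Sets

In the indivisible case, each of (SC) and (SM) alone is tested by comparing nested observed menus. If no such pair violates (SC), reject from each menu everything rejected from its observed submenus. If no such pair violates (SM), choose from each unobserved menu as many elements as in the largest choice from its observed submenus. Together, however, the two conditions interact through unobserved menus.

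**Example 3.1** *Suppose that $C(\{a,b\})=C(\{a,c\})=\{a\}$ and $C(\{b,c\})=\{b,c\}$. No two of these menus are nested. Yet (SC) gives $C(\{a,b,c\})\subseteq\{a\}$, while (SM) requires this set to have at least two elements.*

We begin with the problem from which we reduce. It is a linear version of the dependency quantified Boolean formulas of Peterson and Reif [20].

A *system* has Boolean parameters $x_1,\dots,x_n$, where $n\geq1$, and unknowns $y_h$, each with a set $D_h\subseteq\{1,\dots,n\}$. It has a list of inequalities
$$\ell_1+\dots+\ell_j\ge\beta,\qquad \beta\in\{1,2\},\quad\beta\le j.$$
Each term is one of $x_i$, $1-x_i$, $y_h$ and $1-y_h$, and terms may be repeated. An *$\eta$-solution* assigns to each $y_h$ a function $\{0,1\}^{D_h}\to[0,1]$ such that, for every $x\in\{0,1\}^n$, no inequality is violated by more than $\eta$.

**Lemma 3.1** *(a) It is NEXP-hard to decide whether a system with all $\beta=1$ has a $\{0,1\}$-valued $0$-solution.*

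*(b) Fix a language in EXP. From a word one can compute in polynomial time a system and a rational $\eta>0$ with the following property. If the word is in the language, the system has a $0$-solution. Otherwise it has no $\eta$-solution.*

*Proof.* We first convert lists of inequalities described by circuits into systems. Consider unknowns $\xi(u)\in[0,1]$ indexed by $u\in\{0,1\}^N$. Consider inequalities as above with $j\le4$, whose $i$-th term is $\xi(u_i)$ or $1-\xi(u_i)$. There are finitely many shapes of such inequalities. Suppose that each shape has a circuit, and that an inequality belongs to the list when this circuit accepts $(u_0,u_1,\dots,u_j)$ for some auxiliary string $u_0$.

Take $x=(u_0,\dots,u_4)$ and unknowns $y_1,\dots,y_4$, where $y_i$ depends on $u_i$. Add circuits testing $u_i=u_{i'}$ for $1\le i,i'\le4$, and write all circuits with NAND gates, $\kappa$ in total. For a gate with inputs $a,b$, introduce an unknown $g$ depending on all of $x$, and impose
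$$g+a\ge1,\qquad g+b\ge1,\qquad(1-g)+(1-a)+(1-b)\ge1.$$
If $g$ is the output of the test $u_i=u_{i'}$, impose $y_i+(1-y_{i'})+(1-g)\ge1$. For each shape, write its inequality in $y_1,\dots,y_j$ and add $\beta$ copies of $1-g$ to the left side, where $g$ is the output of its circuit.

A solution $\xi$ of the list gives a $0$-solution of the system. Conversely, in an $\eta$-solution every gate is within $(2^\kappa-1)\eta$ of its true value, by induction. Hence $|y_i(u)-y_1(u)|\le2^\kappa\eta$, and $\xi=y_1$ violates the list by at most $5\cdot2^\kappa\eta$. Both directions preserve $\{0,1\}$-values. Theorem 2.2 therefore gives (a).

For (b), we write the game of Theorem 2.3 as a linear program, following the idea of Koller and Megiddo [15]. After padding, the referee uses a random string $r\in\{0,1\}^m$ and plays $m$ rounds. In each round the referee sends one bit to each player and receives one bit from each. For transcripts $s,t\in\{0,1\}^{2m}$ of the two players, let $\alpha(r,s,t)=1$ if the referee, given $r$ and these replies, asks these questions and accepts. Otherwise let $\alpha(r,s,t)=0$.

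Use unknowns $\pi(s)$ for bit strings with $|s|\le2m$, unknowns $w(t)$ for $|t|\le5m$, and unknowns $c_0,\dots,c_{3m+1}$. The list is
$$
\begin{array}{ll}
\pi(s0)\le\pi(s),\quad \pi(s1)\le\pi(s) & (|s|<2m\text{ even}),\\
\pi(s0)+\pi(s1)\le\pi(s) & (|s|<2m\text{ odd}),\\
w(t)\le w(t0),\quad w(t)\le w(t1) & (|t|<2m\text{ odd}),\\
2w(t)\le w(t0)+w(t1) & (\text{all other }t\text{ with }|t|<5m),\\
w(tsr)\le\alpha(r,s,t)\,\pi(s) & (|t|=|s|=2m,\ |r|=m),\\
c_0\ge1,\quad c_i\le2c_{i+1},\quad c_{3m+1}\le w(\emptyset) & (0\le i\le 3m).
\end{array}
$$
Each inequality can be put in one of the shapes above, and the circuits are computable in polynomial time.

Strategies of the first player correspond to the functions $\pi\geq 0$ with $\pi(\emptyset)=1$ and equality in the first two lines. Here $\pi(s)$ is the probability of the replies in $s$, given its questions. For a strategy $\pi$, let $\operatorname{val}(\pi)$ be the acceptance probability against a best response. By backward induction, the largest $w$ satisfying lines three to five has
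$$w(\emptyset)=2^{-3m}\operatorname{val}(\pi).$$
Thus the list is solvable, with $c_i=2^{-i}$, if the word is in the language.

Suppose that the word is not in the language and that the list holds up to an error $\zeta$. Define a strategy $\hat\pi$ by $\hat\pi(\emptyset)=1$, by copying the value to both successors for even $|s|$, and by
$$\hat\pi(s0)=\min\{\pi(s0),\hat\pi(s)\},\qquad\hat\pi(s1)=\hat\pi(s)-\hat\pi(s0)$$
for odd $|s|$. Induction gives $\pi(s)\le\hat\pi(s)+|s|\zeta$ and $c_i\ge2^{-i}-\zeta$. Since $\operatorname{val}(\hat\pi)\le1/3$, backward induction gives
$$2^{-3m-1}-2\zeta\le w(\emptyset)\le2^{-3m}/3+(7m+1)\zeta.$$
This fails for $\zeta=2^{-3m}/(6(7m+4))$. Hence $\eta=\zeta/(5\cdot2^\kappa)$ has the required property. ■

We next isolate the way in which offering some commodities causes others to be rejected. Nonexpansive maps of this kind are familiar in stable matching [8, 10].

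Fix $\Lambda\in\{1,2\}$. A *frame* consists of disjoint finite sets $A$ of *inputs* and $B$ of *outputs*, with *sizes* $\lambda\in\{1,\Lambda\}^A$ and *ranges* $u\in\{1,\Lambda\}^B$. For $F:2^A\to\mathbf R^B$ and $K\subseteq B$, write $F_K=\sum_{b\in K}F_b$. We call $F$ a *rejection map* if
$$F(X)\le F(X+a),\qquad F_B(X+a)-F_B(X)\le\lambda(a)\qquad(a\in A\setminus X).$$
A *table* is a list of rows $(X,r)$, with $X\subseteq A$ and $r$ integral, $0\le r\le u$. It always includes $(\emptyset,0)$ and $(A,u)$. A map *$\delta$-fits* the table if $\|F(X)-r\|\le\delta$ for every row.

A *requirement* is specified by the following data:

* disjoint pairs $P_1,\dots,P_\nu\subseteq A$, with $\nu\ge0$, whose elements have size $\Lambda$;
* a set $S\subseteq A$ disjoint from the pairs;
* a set $K\subseteq B$ and an integer $\beta$ with $1\le\beta\le\min\{\Lambda,u(K)\}$.

A *transversal* consists of one element from each pair. A *lower* requirement asks that $F_K(S\cup T)\ge\beta$ for all $2^\nu$ transversals $T$. An *upper* requirement asks that $F_K(S\cup T)\le u(K)-\beta$ for all of them.

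The next lemma replaces a requirement by $O(\nu+1)$ rows.

**Lemma 3.2** *Given a table and a requirement, one can construct in polynomial time a larger frame $(A',B')$, a set $N\subseteq A'\setminus A$ and a new table with the following properties. Here the restriction of a map $F'$ means the map $X\mapsto F'(X\cup N)|_B$ on $2^A$.*

*(a) Every rejection map that $0$-fits the old table and meets the requirement is the restriction of a rejection map that $0$-fits the new table. If $\Lambda=1$, this extension preserves $\{0,1\}$-values.*

*(b) If a rejection map $\delta$-fits the new table, then its restriction $\delta$-fits the old table and meets the requirement up to an error $(4\nu+8)\delta$.*

*The construction adds three outputs, $O(|B|+\nu)$ inputs and $O(\nu+1)$ rows.*

*Proof.* **Case 1: a lower requirement with $K=B$.** Put $k=u(B)$. Add a set $\Gamma$ of $k+\Lambda$ inputs of size $1$, and fix $\Gamma_0\subset\Gamma$ with $|\Gamma_0|=k$. Add inputs $g,h_1,\dots,h_\nu$ of size $\Lambda$, and put $N=\{h_1,\dots,h_\nu\}$. Add outputs $v,o,t$ with ranges $\beta,\Lambda,\Lambda$.

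We first extend a map $F$ as in (a). Order the outputs in $B$. For $0\le y\le u$ and $\tau\ge0$, let $U_\tau(y)$ be obtained by pouring an amount $\tau$ into the coordinates of $y$ in this order:
$$U_\tau(y)(b)=\min\Big\{u(b),\ y(b)+\Big(\tau-\sum_{b'<b}(u(b')-y(b'))\Big)^+\Big\}.$$
This vector is nondecreasing in $y$ and $\tau$, and its coordinate sum is $\min\{k,y(B)+\tau\}$.

For $Y\subseteq A'$, put
$$X=Y\cap A,\qquad\tau=|Y\cap\Gamma|,\qquad\alpha=(\tau-k)^+,$$
$$\mu=\lambda(S\setminus X)+\Lambda\,|\{i\mid P_i\cap X=\emptyset\}|,\qquad w=\min\{\tau,k\}+\beta-\mu.$$
Define
$$F'(Y)|_B=U_\tau(F(X)),\qquad F'_v(Y)=(w-k)^+,\qquad F'_o(Y)=\begin{cases}\Lambda&\text{if }g\in Y,\\ \alpha&\text{otherwise,}\end{cases}$$
$$F'_t(Y)=\begin{cases}\alpha&\text{if }g\in Y\text{ and, for every }i,\ h_i\in Y\text{ or }P_i\subseteq Y,\\0&\text{otherwise.}\end{cases}$$

All coordinates are nondecreasing in $Y$. We check the bound on their total increase. Adding inputs of total size $\mu$ to $X$ gives a superset of $S\cup T$ for some transversal $T$. Hence $F_B(X)\ge\beta-\mu$, so that $F_B(X)+\tau\ge w$. It follows that
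$$F'_B(Y)+F'_v(Y)=\max\{\min\{k,F_B(X)+\tau\},\ w\}.\tag{3.1}$$
When an input is added, (3.1) increases by at most its size. For $\tau\ge k$, it equals $\max\{k,k+\beta-\mu\}$.

The remaining sum $F'_o+F'_t$ can increase only in the following cases.

* An element of $\Gamma$ is added while $\tau\ge k$. The increase is at most $1$.
* The input $g$ is added. The increase is at most $(\Lambda-\alpha)+\alpha$.
* Some $h_i$ is added. The increase is at most $\Lambda$.
* The second element of a pair is added while $\tau>k$. The increase is at most $\Lambda$, and $\mu$ does not change.

In each case (3.1) is unchanged. Thus $F'$ is a rejection map. Moreover, $F'(\emptyset)=0$ and $F'(X\cup N)=(F(X),0,0,0)$.

The new table contains $(\emptyset,0)$ and the row $(X\cup N,(r,0,0,0))$ for each old row $(X,r)$. It also records $F'(Y)$ for the sets below, where $T_0$ is a fixed transversal. All of them have $\tau\ge k$, so $F'(Y)|_B=u$, and the rows can be computed without knowing $F$.

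| Set $Y$ | Value used below |
|---|---|
| $A'$ | the vector of ranges |
| $S\cup T_0\cup\Gamma\cup N\cup\{g\}$ | $F'_v=\beta$ |
| $\Gamma\cup N\cup\{g\}$ | $F'_t=\Lambda$ |
| $P_i\cup\Gamma\cup(N-h_i)\cup\{g\}$, for each $i$ | $F'_t=\Lambda$ |
| $A'-h_i-e$, for each $i$ and $e\in P_i$ | $F'_t=0$ |
| $A'-g$ | $F'_t=0$ |
| $\Gamma$ | $F'_o=\Lambda$ |
| $A\cup N\cup\Gamma_0$ | $F'_o=0$ |
| $\Gamma_0$ | $F'_B=k$ |

This proves (a).

For (b), let $F'$ be any rejection map that $\delta$-fits this table. Its restriction clearly $\delta$-fits the old table. We use the following consequence of the definition of a rejection map.

(∗) If removing inputs of total size $\Lambda$ lowers $F'_t$ or $F'_o$ by at least $\Lambda-2\delta$, then it lowers $F'_v$ by at most $2\delta$.

Put $Y(T)=S\cup T\cup\Gamma\cup N\cup\{g\}$. Let $P_i=\{e,e'\}$ with $e\in T$. We pass from $Y(T)$ to $Y(T-e+e')$ by removing $h_i$, adding $e'$, removing $e$ and adding $h_i$. By the table and monotonicity, $F'_t\ge\Lambda-\delta$ before each removal and $F'_t\le\delta$ after it. By (∗), the four steps lower $F'_v$ by at most $4\delta$. Starting from $T_0$, we obtain
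$$F'_v(Y(T))\ge\beta-(4\nu+1)\delta\qquad\text{for every }T.$$

Next remove $g$, and then $\Gamma\setminus\Gamma_0$. Statement (∗) applies to both removals, through $t$ and $o$, respectively. At the resulting set $S\cup T\cup N\cup\Gamma_0$ we have
$$F'_v\ge\beta-(4\nu+5)\delta,\qquad F'_B\ge k-\delta.$$
Removing $\Gamma_0$ lowers $F'_B+F'_v$ by at most $k$. Afterwards $F'_v\le\delta$, by the row for $A\cup N$. Hence
$$F'_B(S\cup T\cup N)\ge\beta-(4\nu+7)\delta.$$

**Case 2: a lower requirement with arbitrary $K$.** Add a set $E$ of inputs $e_b$, one of size $u(b)$ for each $b\in B\setminus K$. Replace each row $(X,r)$ by $(X\cup E,r)$. Add the rows $(\emptyset,0)$ and $(A,u^K)$, where $u^K$ equals $u$ on $K$ and $0$ elsewhere.

Given $F$ as in (a), put $F^1_b(Y)=F_b(Y\cap A)$ if $b\in K$ or $e_b\in Y$, and $F^1_b(Y)=0$ otherwise. This rejection map $0$-fits the modified table and satisfies $F^1_B(S\cup T)\ge\beta$. Apply Case 1 to this last requirement, and adjoin $E$ to its set $N$. This gives (a).

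For (b), Case 1 yields a rejection map $F^1$ that $\delta$-fits the modified table and satisfies $F^1_B(S\cup T)\ge\beta-(4\nu+7)\delta$. Since $F^1_{B\setminus K}(S\cup T)\le F^1_{B\setminus K}(A)\le\delta$, we get
$$F^1_K(S\cup T\cup E)\ge F^1_K(S\cup T)\ge\beta-(4\nu+8)\delta.$$

**Case 3: an upper requirement.** The dual map $F^*(X)=u-F(A\setminus X)$ is again a rejection map. It $\delta$-fits the dual rows $(A\setminus X,u-r)$ exactly when $F$ $\delta$-fits the original ones. The upper requirement on $F$ becomes a lower requirement on $F^*$, with $S$ replaced by $A\setminus(S\cup P_1\cup\dots\cup P_\nu)$. Apply Case 2, dualize again in the larger frame, and replace $N$ by $(A'\setminus A)\setminus N$. ■

We now express a system by requirements. One input cannot change many outputs at once, so each output will read the parameters at its own threshold.

**Lemma 3.3** *Given a system and a rational $\eta>0$, let $\Lambda$ be the largest right-hand side. One can compute in polynomial time a table and a rational $\delta>0$ such that the following hold.*

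*(a) If the system has a $0$-solution, then some rejection map $0$-fits the table.*

*(b) If some rejection map $\delta$-fits the table, then the system has an $\eta$-solution.*

*(c) If $\Lambda=1$, then the system has a $\{0,1\}$-valued $0$-solution if and only if some $\{0,1\}$-valued rejection map $0$-fits the table.*

*Proof.* Number the occurrences of terms in the system by $b=1,\dots,m$, and let $\ell_b$ be the term at occurrence $b$. Put $L=2m+1$. The outputs are the occurrences and further elements $\gamma_1,\dots,\gamma_n$, all of range $1$.

The inputs all have size $\Lambda$. They consist of an element $s_b$ for each occurrence and disjoint sets $A_{i,c}$ of $L$ elements, for $1\le i\le n$ and $c\in\{0,1\}$. Put $A_i=A_{i,0}\cup A_{i,1}$. Partition $A_i$ into $L$ pairs, each meeting both halves. Put $S_h=\bigcup_{i\notin D_h}A_i$.

Start with the two rows $(\emptyset,0)$ and $(A,\mathbf 1)$, and impose the following requirements.

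1. For each inequality, with occurrence set $K$ and right-hand side $\beta$, require $F_K(T)\ge\beta$ for all transversals $T$ of all the pairs.
2. For each occurrence $b$ of $y_h$ and each occurrence $b'$ of $1-y_h$, require
$$F_b(S_h\cup T)+F_{b'}(S_h\cup T)+\sum_{i\in D_h}F_{\gamma_i}(S_h\cup T)\le1+|D_h|$$
for all transversals $T$ of the pairs in $\bigcup_{i\in D_h}A_i$.
3. If $\ell_b$ is the indicator of $x_i=c$, require $F_b(\bigcup_jA_j\setminus A_{i,c})\le0$.
4. For all $i$ and $c$, require $F_{\gamma_i}(A_{i,c})\ge1$.

Given a $0$-solution, regard each $\ell_b$ as a function of $x$. Put $F_b(X)=1$ if $s_b\in X$, and otherwise
$$F_b(X)=\max\{\ell_b(x)\mid x\in\{0,1\}^n,\ |X\cap A_{i,x_i}|\ge b\text{ for all }i\},$$
with $\max\emptyset=0$. Put $F_{\gamma_i}(X)=1$ if $X$ contains $A_{i,0}$ or $A_{i,1}$, and $F_{\gamma_i}(X)=0$ otherwise.

This map is nondecreasing and $0$-fits the two rows. Adding $s_b$ affects only $b$. Raising $|X\cap A_{i,c}|$ to $l$ can affect only the output $b=l$, if $l\le m$, or the output $\gamma_i$, if $l=L$. Thus $F$ is a rejection map.

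Requirements 3 and 4 are immediate. For requirement 1, choose $x$ with $|T\cap A_{i,x_i}|>m$ for every $i$. Then $F_b(T)\ge\ell_b(x)$ for every $b$. Requirement 2 is clear if one of its terms $F_{\gamma_i}$ vanishes. Otherwise $T=\bigcup_{i\in D_h}A_{i,x_i}$ for some $x$, and its first two terms are $y_h(x)$ and $1-y_h(x)$.

Conversely, let a rejection map $F$ $\zeta$-fit the two rows and meet all requirements up to an error $\zeta$. Its values lie in $[-\zeta,1+\zeta]$. Put $T_x=\bigcup_iA_{i,x_i}$. Define $y_h(x)$ as the maximum of $F_b(S_h\cup T_x)$ over the occurrences $b$ of $y_h$, truncated to $[0,1]$. It depends only on the coordinates of $x$ in $D_h$.

Requirements 2 and 4 give
$$F_b(S_h\cup T_x)+F_{b'}(S_h\cup T_x)\le1+(n+1)\zeta$$
for opposite occurrences $b,b'$. Together with monotonicity and requirement 3, this yields
$$F_b(T_x)\le\ell_b(x)+(n+1)\zeta$$
for every occurrence $b$. By requirement 1, we have an $(m(n+1)+1)\zeta$-solution.

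Finally, eliminate the requirements one at a time by Lemma 3.2. After each step, replace $S$ by $S\cup N$ in the remaining requirements. There are polynomially many steps, and each adds only three outputs, so the final table has polynomial size. If a rejection map $\delta$-fits it, then all successive restrictions $\delta$-fit their tables. Thus the errors do not accumulate, and we may take $\zeta=(4nL+8)\delta$. Choosing $\delta$ with $(m(n+1)+1)\zeta\le\eta$ proves (a) and (b).

For $\Lambda=1$ and zero error, both directions preserve $\{0,1\}$-values. This proves (c). ■

These lemmas give our first main result.

**Theorem 3.1** *In the indivisible case, the test for the class of choice functions satisfying (SC) and (SM) is NEXP-complete.*

*Proof.* A whole choice function can be guessed and checked in exponential time.

For hardness, take the table given by Lemmas 3.1(a) and 3.3(c). All sizes and ranges are $1$, and we identify $\{0,1\}$-vectors with sets. Put $V=A\cup B$. For each row $(X,r)$, record the observation
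$$C(X\cup B)=X\cup(B\setminus r).$$

Suppose that $C$ satisfies (SC) and (SM) and agrees with these observations. Adding an element to a menu preserves all rejections and creates at most one more. Hence $F(X)=B\setminus C(X\cup B)$ is a $\{0,1\}$-valued rejection map that $0$-fits the table.

Conversely, given such a map $F$, put $C(X\cup Y)=X\cup(Y\setminus F(X))$ for $X\subseteq A$ and $Y\subseteq B$. The rejected set $Y\cap F(X)$ is nondecreasing, and it gains at most one element when the menu does. Thus $C$ satisfies (SC) and (SM) and agrees with the observations. ■

In particular, this test is not in NP. Consider any language for describing substitutable, size-monotone choice functions in which descriptions can be validated and evaluated in polynomial time. It follows that no polynomial in the size of the data bounds the description length needed to explain all compatible data.

## 4. Testing M♮-Convexity and Gross Substitutability

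The rejection maps of Section 3 were constructed without reference to a cost or utility function. For divisible commodities, an arbitrary rejection map can be placed in the gradient of an L♮-convex function, at the expense of a small perturbation that is known in advance.

Given a frame, put
$$V=A\cup B,\qquad k=u(B),\qquad M=1+\lambda(A)+|V|^2(k+2).$$

**Lemma 4.1** *Let $F$ be a rejection map with $F(\emptyset)=0$ and $F(A)=u$, and let $0<\theta\le1$. There is a smooth function $G:\mathbf R^V\to\mathbf R$ that satisfies (2.1) and $\|\nabla G\|\le M-1$ and has the following property. For $q\in\{0,1\}^A\times\{-1,0,1\}^B$ and $X=\{a\in A\mid q(a)=0\}$,*
$$\partial_aG(q)=-\lambda(a)(1-q(a))+\theta\Big(q(a)+\sum_{a'\in A}(q(a)-q(a'))\Big)\qquad(a\in A),\tag{4.1}$$
$$\partial_bG(q)=\begin{cases}F_b(X)&\text{if }q(b)=0,\\(k+1)\,q(b)&\text{otherwise}\end{cases}\qquad(b\in B).\tag{4.2}$$

*Proof.* Choose a smooth nonincreasing function $\sigma$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Choose a smooth even function $\varphi$ with $0\le\varphi''\le1$, with $\varphi'(s)=s$ for $|s|\le k$, and with $\varphi'(s)=k+1$ for all large $s$.

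Let $\tilde F$ be the multilinear extension of $F$ to $[0,1]^A$, and put
$$r_b(q)=\tilde F_b\big((\sigma(q(a)))_{a\in A}\big).$$
A partial derivative of $\tilde F$ is an average of increments of $F$. Hence
$$0\le r_b\le k,\qquad\partial_ar_b\le0,\qquad\sum_{b\in B}|\partial_ar_b|\le\lambda(a)|\sigma'(q(a))|.\tag{4.3}$$
For $\varepsilon>0$, define
$$
\begin{aligned}
G(q)={}&-\sum_{a\in A}\lambda(a)\int_0^{q(a)}\sigma(s)\,ds+\varepsilon\sum_{b\in B}\varphi\Big(\frac{q(b)}\varepsilon+r_b(q)\Big)\\
&+\theta\sum_{a\in A}\varphi(q(a))+\theta\sum_{\{a,a'\}\subseteq A,\ a\ne a'}\varphi(q(a)-q(a')).
\end{aligned}
$$
Since $\sigma'(0)=\sigma'(1)=0$, formula (4.1) holds. For small $\varepsilon$, so does (4.2). For small $\varepsilon$ we also have, everywhere,
$$|\partial_bG|\le k+1,\qquad|\partial_aG|\le\lambda(a)+1+|A|(k+1).$$
This gives the bound on the gradient.

It remains to verify (2.1). Write $\varphi'_b$ and $\varphi''_b$ for the derivatives of $\varphi$ at $q(b)/\varepsilon+r_b(q)$, and put
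$$J_{aa'}=\sum_{b\in B}\big(\varphi''_b\,\partial_ar_b\,\partial_{a'}r_b+\varphi'_b\,\partial_a\partial_{a'}r_b\big).$$
This quantity is bounded uniformly in $q$ and $\varepsilon$. It vanishes unless both $q(a)$ and $q(a')$ lie in $[0,1]$.

For distinct outputs $b,b'$ and distinct inputs $a,a'$, we have
$$\partial_b\partial_{b'}G=0,\qquad\partial_a\partial_bG=\varphi''_b\,\partial_ar_b\le0,$$
$$\partial_a\partial_{a'}G=\varepsilon J_{aa'}-\theta\varphi''(q(a)-q(a')).$$
The last expression is nonpositive for small $\varepsilon$, because $\varphi''(q(a)-q(a'))=1$ wherever $J_{aa'}\ne0$.

The row sum of the Hessian at an output $b$ is
$$\varphi''_b\Big(\frac1\varepsilon+\sum_{a\in A}\partial_ar_b\Big),$$
which is nonnegative for small $\varepsilon$. The row sum at an input $a$ is
$$\Big(\lambda(a)|\sigma'(q(a))|+\sum_{b\in B}\varphi''_b\,\partial_ar_b\Big)+\Big(\varepsilon\sum_{a'\in A}J_{aa'}+\theta\varphi''(q(a))\Big).$$
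The first bracket is nonnegative by (4.3). The second is nonnegative for small $\varepsilon$, because $\varphi''=1$ on $[0,1]$. All these choices of $\varepsilon$ are uniform in $q$. ■

For the rest of this section, fix a language in EXP and a word. Take the table and the number $\delta$ given by Lemmas 3.1(b) and 3.3. If the word is in the language, some rejection map $0$-fits the table. Otherwise none $\delta$-fits it. Put
$$\theta=\min\{1,\ \delta/(2k|A|^2)\}.$$

Let $q^X$ be the vector equal to $1$ on $A\setminus X$ and to $0$ elsewhere. For a row $(X,r)$, formulas (4.1) and (4.2), with $r$ in place of $F(X)$, define a rational vector $g^X$. This vector is computable from the table alone. It equals $\nabla G(q^X)$ whenever $G$ is built from a map that $0$-fits the table. Note that the term containing $\theta$ in (4.1) has absolute value at most $|A|\theta$.

**Theorem 4.1** *In the divisible case, let $\mathcal C$ be the class of choice functions satisfying (RM) and (SM). The test for $\mathcal C$ is EXP-complete. The test for every class $\mathcal K$ with $\mathcal M\subseteq\mathcal K\subseteq\mathcal C$ is EXP-hard. This includes $\mathcal M$ and the class defined by (SC) and (SM).*

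*Proof.* For each row $(X,r)$, put
$$x=M\mathbf 1-g^X-\theta q^X.$$
Let $z$ agree with $x$ on $A$ and equal $M$ on $B$. Then $0\le x\le z$ and $(z-x)|_B=r$. Record the observation $C(z)=x$.

Suppose that the word is in the language, and take $G$ from Lemma 4.1. The function
$$G_1(q)=G(q)+\frac\theta2\langle q,q\rangle-Mq(V)$$
is smooth and strongly convex, and it satisfies (2.1). Hence
$$f(y)=\sup_q\{-\langle q,y\rangle-G_1(q)\}$$
is finite, continuous and strictly convex on $\mathbf R^V$. By Theorem 2.1, its restriction to $\mathbf R_+^V$ induces a member of $\mathcal M$. Each observed $x$ equals $-\nabla G_1(q^X)$, so $-q^X$ is a subgradient of $f$ at $x$. Since $q^X\ge0$ is supported on $A$, every $y\le z$ satisfies
$$f(y)\ge f(x)-\langle q^X,y-x\rangle\ge f(x).$$
Thus this member of $\mathcal M$ agrees with the observations.

Conversely, suppose that $C\in\mathcal C$ agrees with the observations. Raising one coordinate of $z$ by $s$ lowers no coordinate of $z-C(z)$, and it raises their sum by at most $s$. In particular, $z\mapsto z-C(z)$ is nonexpansive in the $\ell_1$-norm.

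Let $z^X=M\mathbf 1+\sum_{a\in X}\lambda(a)\chi_a$. Then $F(X)=(z^X-C(z^X))|_B$ is a rejection map. The observed menu of a row $(X,r)$ is within $|A|(|A|+1)\theta\le\delta$ of $z^X$. Hence $F$ $\delta$-fits the table, and the word is in the language. This proves hardness for every $\mathcal K$. The last assertion of the theorem follows from Lemma 2.1.

For membership in EXP, form the product grid whose coordinates are $0$ and the coordinates of the observed menus. The observations, the bounds $0\le C(z)\le z$, and (RM) and (SM) along grid edges form a linear system of exponential size. Multilinear interpolation of a solution preserves these conditions, since along each coordinate line it takes a fixed convex combination of parallel grid lines. Beyond the grid, put $C(z)=C(z\wedge\bar z)$, where $\bar z$ is the largest grid point. Thus linear programming decides the test in exponential time. ■

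We finally read the argument of $G$ as a vector of logarithmic prices. Let $\mathcal G$ be the class of demand functions satisfying (GS). Let $\mathcal H\subseteq\mathcal G$ consist of those $d$ for which there is a nondecreasing concave utility function, homogeneous of degree one, whose unique maximizer on each budget set is $d(p)$.

**Theorem 4.2** *The test for $\mathcal G$ is EXP-complete. The test for every class $\mathcal K$ with $\mathcal H\subseteq\mathcal K\subseteq\mathcal G$ is EXP-hard, even if all observed prices belong to $\{1/2,1,2\}$.*

*Proof.* The set of commodities is $W=V\cup\{*\}$, where $*$ is new. Write $p(v)=2^{q(v)}$ for $v\in W$. For $G$ as in Lemma 4.1, put
$$H(q)=G(q|_V-q(*)\mathbf 1),\qquad\psi(q)=\frac{Mq(W)-H(q)}{M|W|},\qquad d_v(p)=\frac{\partial_v\psi(q)}{p(v)}.\tag{4.4}$$
We observe the following logarithmic prices, all with $q(*)=0$:

* $q^X$, for each row $(X,r)$;
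* for each $a\in A$, the vector $q^{a+}$ equal to $0$ at $a$ and to $1$ on $V-a$;
* for each $a\in A$, the vector $q^{a-}$ equal to $1$ at $a$, to $0$ on $A-a$ and to $-1$ on $B$.

We compute the recorded demands from (4.4), substituting (4.1) and (4.2) for the gradient and $r$ for $F(X)$. They are rational and depend only on the table and $\theta$.

Suppose that the word is in the language, so that $G$ exists. The partial derivatives of $H$ sum to zero and have absolute value less than $M$. Thus the numbers $\partial_v\psi$ are positive and sum to one. By (2.1), $\psi$ is concave and has nonnegative mixed second derivatives. Hence $d\in\mathcal G$, and $d$ agrees with the observations.

Following the usual duality between expenditure and utility, define
$$U(y)=\inf_{p'>0}\ \langle p',y\rangle\,2^{-\psi(q')},\qquad q'=\log_2p'.$$
On $\mathbf R_+^W$, this function is nondecreasing, concave and homogeneous of degree one. The convexity of $2^s$ and the concavity of $\psi$ give
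$$\langle p',d(p)\rangle=\sum_{v\in W}\partial_v\psi(q)\,2^{q'(v)-q(v)}\ge2^{\langle\nabla\psi(q),\,q'-q\rangle}\ge2^{\psi(q')-\psi(q)}.$$
Therefore $U(d(p))=2^{-\psi(q)}$, while $U(y)\le2^{-\psi(q)}$ whenever $\langle p,y\rangle\le1$. If equality holds for such a $y$, then $\langle p,y\rangle=1$, and $q'=q$ minimizes $\log_2\langle p',y\rangle-\psi(q')$. Differentiation gives $y=d(p)$. Thus $d\in\mathcal H$.

Conversely, let any $d\in\mathcal G$ agree with the observations. Put
$$E_v(q)=M|W|\,p(v)d_v(p)-M,\qquad F_b(X)=-E_b(q^X).$$
Then $F$ $0$-fits the table. The functions $E_v$ sum to zero, and each is nondecreasing in the prices of the other commodities. Adding $a$ to $X$ lowers only the price of $a$. Hence $F$ is nondecreasing, and
$$
\begin{aligned}
F_B(X+a)-F_B(X)&\le E_a(q^{X+a})-E_a(q^X)\\
&\le E_a(q^{a+})-E_a(q^{a-})\\
&\le\lambda(a)+2|A|\theta,
\end{aligned}
$$
where the last step uses the observed values (4.1). Consequently $F/(1+2|A|\theta)$ is a rejection map. It fits the table within $2k|A|\theta\le\delta$, so the word is in the language.

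For membership in EXP, consider the expenditure shares $p(v)d_v(p)$ on the product grid of the observed prices. They must be nonnegative, sum to one, agree with the observations, and be nondecreasing in the prices of the other commodities. This is a linear system of exponential size. Any solution extends to all positive prices by multilinear interpolation, after truncating each price to the range of the grid, and the resulting demand function belongs to $\mathcal G$. ■
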